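# Prospective Learning with Several Clocks: The Cost of Extrapolating Superposed Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Data often follows several cycles at once. De Silva et al. showed that prospective empirical risk minimization (ERM) learns a periodic process from a number of samples linear in its period. For a mixture of $k$ sources with periods at most $T$, that period can be of order $T^k$. We determine how far this guarantee can be improved. For every $k\ge2$ we find the minimax excess prospective risk, up to factors that depend only on $k$, as a function of $T$, the sample size and the VC dimension. At fixed accuracy and VC dimension, the sample complexity is $\Theta(T^{2-2/(2k-1)})$ when the periods are known and $\Theta(T^{2-2/(4k-1)})$ when they are unknown. So no learner is linear in the periods of the sources, although order $T^2$ samples suffice for any number of sources. In contrast, the uniform concentration condition behind prospective ERM can fail until time of order $T^k$, for every hypothesis class that contains the Bayes optimal hypotheses.

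## 1 Introduction

Cycles drift apart. Two of them can stay almost aligned throughout a long training set and later visit every relative phase. A learner that is judged on the whole future must therefore predict under combinations of phases that it has never seen.

Prospective learning [1, 2] makes this demand precise. After $t$ samples, the learner commits to a predictor for every later time and pays its long-run average loss. De Silva et al. [1] prove that prospective ERM approaches the Bayes risk under a consistency condition and a uniform concentration condition. Their quantitative guarantee concerns independent data with a known period, where the sample complexity is at most linear in the period [1, Appendix D]. This paper asks what happens to that guarantee when several periodic sources are mixed.

**Why study several cycles at once?** Suppose that a system serves $k$ populations, each with its own cycle of length at most $T$, and is not told which population a sample came from. The process is described by at most $kT$ distributions and $k$ weights, yet it may repeat only after order $T^k$ steps. Counting parameters suggests that order $T$ samples are enough, while the bound of [1] asks for order $T^k$. Neither is the right answer.

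| Sources | Bound of [1] | Optimal, periods known | Optimal, periods unknown |
|---|---|---|---|
| $2$ | $T^2$ | $T^{4/3}$ | $T^{12/7}$ |
| $3$ | $T^3$ | $T^{8/5}$ | $T^{20/11}$ |
| $k$ | $T^k$ | $T^{2-2/(2k-1)}$ | $T^{2-2/(4k-1)}$ |

### Contributions

- Section 2 defines the model and illustrates it with two examples. Section 3 discusses earlier work.
- Section 4 gives lower bounds that hold for all learners, and a learner that matches them without logarithmic factors.
- Section 5 shows that the dependence on the full period in [1] is a real limitation of prospective ERM.
- Appendix A develops the extrapolation inequalities that we need, and Appendix B proves the main results.

## 2 A model of data with several cycles

Fix $k\ge2$ and write $[T]=\{1,\dots,T\}$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $k$. For a periodic sequence $f$, let $\mathbf M_u f(u)$ denote its average over one period.

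**Data.** The samples $Z_s=(X_s,Y_s)\in\mathcal X\times\{0,1\}$ are independent, and $Z_s$ has law
$$P_s=\sum_{i=1}^k\pi_iP_s^{(i)},\qquad P^{(i)}_{s+p_i}=P^{(i)}_s. \tag{1}$$
Here $\pi$ is a probability vector, each $P_s^{(i)}$ is a probability distribution, and $p=(p_1,\dots,p_k)\in[T]^k$. Both the inputs and the labels may vary with time.

**Predictors.** Let $\mathcal G$ be a countable class of measurable classifiers with VC dimension $d$, where $1\le d<\infty$. Put $\ell_g(x,y)=\mathbf 1\{g(x)\ne y\}$ and $\mu f=\int f\,d\mu$. As in [1, Appendix D], we assume that $\mathcal G$ contains a Bayes classifier for every $P_s$. Let $\mathcal Z(p)$ be the family of processes (1) with this property.

**Learner and risk.** A learner maps $Z_{\le t}$, possibly at random, to a sequence $h=(h_1,h_2,\dots)$ of classifiers, which need not belong to $\mathcal G$. The prospective risk $R_t(h)$ is the conditional expectation, given $Z_{\le t}$, of the limsup of the average future loss. Its infimum is the Bayes risk $R_t^*$. By the strong law for bounded independent variables,
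$$R_t(h)-R_t^*=\limsup_{\tau\to\infty}\frac1\tau\sum_{s=t+1}^{t+\tau}\Big(P_s\ell_{h_s}-\min_{g\in\mathcal G}P_s\ell_g\Big). \tag{2}$$

**Minimax risk.** According to whether the learner is told the periods, define
$$\mathcal E_{\rm known}(t)=\max_{p\in[T]^k}\ \inf_{\rm learner}\ \sup_{Z\in\mathcal Z(p)}\mathbb E[R_t(h)-R_t^*],$$
$$\mathcal E_{\rm unknown}(t)=\inf_{\rm learner}\ \max_{p\in[T]^k}\ \sup_{Z\in\mathcal Z(p)}\mathbb E[R_t(h)-R_t^*].$$

### 2.1 Two illustrative examples

Take a constant input and write $\mathbb P(Y_s=1)=(1+F(s))/2$. Appendix B.1 makes both examples rigorous.

**Example 1 (Two known cycles that cancel).** Let
$$F(s)=\pm\tfrac14\Big(\cos\tfrac{2\pi s}{T}-\cos\tfrac{2\pi s}{T-1}\Big),$$
where only the sign is unknown. Since $|F(s)|=O(s/T^2)$, the first $t$ samples carry $O(t^3/T^4)$ information about the sign. Yet $|F|$ is of constant size at a constant fraction of future times. Learning this one bit takes order $T^{4/3}$ samples.

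**Example 2 (Two unknown cycles that imitate two others).** Mix cosines of periods $T$ and $T-2$ with weights close to $1/4$ and $3/4$. Alternatively, mix periods $T-1$ and $T-3$ with weights close to $3/4$ and $1/4$. For the right weights, the two signals differ by only $O((s/T^2)^3)$. Telling them apart requires $t^7\gtrsim T^{12}$.

## 3 How does this problem relate to earlier work?

**Prospective learning.** The closest result is the bound of [1, Appendix D], applied with period $\operatorname{lcm}(p_1,\dots,p_k)$. Later work studies time embeddings and other implementations experimentally [3]. We know of no earlier minimax analysis of the model (1).

**Integer periods.** Without noise, a sum of $k$ sequences with known periods is determined by $kT$ consecutive values, because it satisfies a linear recurrence of order at most $kT$. Sharp noiseless identification results go back to Fine and Wilf [4], and Tenneti and Vaidyanathan [5] treat hidden periods. Saidi and Atia [6] give conditions for recovering periodic mixtures with sparse dictionaries, including under noise. Statistical estimation of one integer period is studied in [7, 8]. The $t^3$ in Example 1 reflects the classical $t^{-3/2}$ accuracy of frequency estimation [9].

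**Super-resolution.** Donoho [10] and Demanet and Nguyen [11] study the recovery of spikes on a grid finer than the Rayleigh length. For $k$ spikes, worst-case noise is amplified by the $(2k-1)$-th power of the super-resolution factor [11]. That exponent reappears here, with $T^2/t$ as the factor, and our lower bounds adapt the finite-difference construction from this literature. Lemma A.3 is an interpolation estimate of the kind used for clustered Fourier matrices [12, 13]. Proposition 3 uses the known fact that well-separated frequencies are well conditioned; see [14].

Our signals can have order $kT$ frequencies. Multiplying the worst-case amplification by the usual estimation error would give $(T^2/t)^{2k-1}\sqrt{dT/t}$, which has the wrong exponent in $T$. The sharp rate depends on two arithmetic facts: few frequencies are badly conditioned, and few choices of periods are hard to distinguish from the true one.

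**Selecting among estimators.** Our selection rule follows the minimum distance method [15], in the form given by Mahalanabis and Štefankovič [16]. In our setting, held-out data does not have the distribution of the future. Each comparison therefore needs its own extrapolation formula.

## 4 Minimax rates for several cycles

**Theorem 1 (The minimax prospective risk).** *Let $k\ge2$, $T\ge4k$ and $t\ge1$. Then*
$$\mathcal E_{\rm known}(t)\asymp\min\Bigg\{1,\ \sqrt{\frac{dT}{t}}+\Big(\frac{T^2}{t}\Big)^{k-1}\sqrt{\frac dt}\Bigg\},$$
$$\mathcal E_{\rm unknown}(t)\asymp\min\Bigg\{1,\ \sqrt{\frac{dT}{t}}+\Big(\frac{T^2}{t}\Big)^{k-1}\sqrt{\frac dt}+\Big(\frac{T^2}{t}\Big)^{2k-1}\frac1{\sqrt t}\Bigg\}.$$

Appendices B.1–B.3 contain the proof. The first term is the cost of learning a classifier at each phase. The second is the cost of separating the sources. The third is the cost of not knowing their periods, and it does not depend on $d$.

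Following [1], let $t'(\epsilon,\delta)$ be a time after which a learner guarantees $\mathbb P[R_t(h)-R_t^*<\epsilon]\ge1-\delta$ throughout the family.

**Corollary 2 (Sample complexity).** *Fix $k\ge 2$, $d$, and $\epsilon,\delta>0$ that are sufficiently small in terms of $k$. As $T\to\infty$, the best possible $t'(\epsilon,\delta)$, in the worst case over the periods, is $\Theta(T^{2-2/(2k-1)})$ if they are known and $\Theta(T^{2-2/(4k-1)})$ if they are unknown.*

*Proof.* The excess risk lies in $[0,1]$. The upper bounds follow from Theorem 1 and Markov's inequality. Conversely, an $(\epsilon,\delta)$ guarantee bounds the expected excess risk by $\epsilon+\delta$. By Theorem 1, the minimax risk is $\gtrsim1$ whenever $t$ is at most the stated power of $T$. ∎

In terms of $T$, then, $k$ unknown periods cost as much as $2k$ known ones.

**Remark (What does the optimal learner do?).** For each candidate tuple of periods, it estimates every future distribution by a signed reweighting of the first half of the data. For each pair of candidates, it finds a test function on which their forecasts disagree most. It then estimates the future average of that function from the second half, with weights that are unbiased if *either* candidate is correct. It keeps the candidate that agrees best with these estimates.

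The exponents in Corollary 2 increase to $2$. This ceiling holds uniformly in $k$, even though the period of the mixture can be $\operatorname{lcm}(1,\dots,T)=e^{(1+o(1))T}$.

**Proposition 3 (Any number of sources).** *There is a learner, given only $T$ and $\mathcal G$, whose expected excess risk is at most $C\sqrt{dT^2/t}$ for every $k$, every $p\in[T]^k$ and every $Z\in\mathcal Z(p)$. The constant $C$ is absolute.*

The proof is in Appendix B.4.

## 5 Limits of prospective ERM

Over a class $\mathcal H$ of sequences, prospective ERM minimizes
$$\widehat R_t(h)=\max_{u_t\le m\le t}\frac1m\sum_{s=1}^m\ell_{h_s}(Z_s),$$
for some $1\le u_t\le t$. The uniform concentration condition of [1] asks that the expected supremum over $\mathcal H$ of the absolute difference between $\widehat R_t(h)$ and the future loss of $h$ be at most $\gamma_t$.

**Proposition 4 (Prospective ERM pays for the full period).** *Let $p_1,\dots,p_k\ge2$ be pairwise coprime, and let $N=p_1\cdots p_k$.*

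1. *Suppose that, for each process in $\mathcal Z(p)$, the class $\mathcal H$ contains a sequence that is a Bayes classifier at every time. Then there is a process in $\mathcal Z(p)$ on which, for every $t\le N/2$, some minimizer of $\widehat R_t$ has excess risk at least $(4k)^{-k}$. For these $t$, the concentration condition forces $\gamma_t\ge(4k)^{-k}$.*
2. *Let $\mathcal H$ be the class of all $N$-periodic sequences in $\mathcal G$, as in [1, Appendix D]. Then there is a process in $\mathcal Z(p)$ on which prospective ERM has expected excess risk at least $t/(8N)$ for every $t\le N$, however ties are broken.*

The proof is in Appendix B.5. For large $T$ we can take $k$ distinct primes in $[T/2,T]$, which gives $N\ge(T/2)^k$. On the same family, the learner of Theorem 1 succeeds after $o(T^2)$ samples without knowing the periods.

## 6 Discussion

For superposed cycles, neither the number of parameters nor the period of the process determines the sample complexity. It is set by how long nearby frequencies can cancel one another in the presence of noise. Learning can also become possible long before past losses represent future losses uniformly over the Bayes optimal hypotheses.

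Our results are statistical, and we make no claim about running time. We have not optimized the dependence on $k$ or on $\delta$. Proposition 4 also leaves open whether ERM over a tailored class, with carefully chosen tie-breaking, can attain the minimax rate.

## Appendix A. Extrapolating sums of periodic sequences

Fix $K\ge2$, a tuple $q\in[T]^K$ and an integer $n\ge2KT$. Put $A=T^2/n$. In this appendix, hidden constants depend only on $K$.

Write $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to the nearest integer. Let $\Lambda_r=\frac1r\mathbb Z/\mathbb Z$ and $\Lambda=\Lambda(q)=\bigcup_i\Lambda_{q_i}$. Let $V(q)$ be the space of real sequences $f_1+\dots+f_K$ in which $f_i$ has period $q_i$. Each such sequence is a linear combination of the characters $s\mapsto e(\theta s)$ with $\theta\in\Lambda$.

### A.1 Two counting lemmas

For $\theta\in\Lambda$, let $\operatorname{gap}(\theta)$ be its distance to the nearest other point of $\Lambda$, or $\infty$ if there is none. Set $x_\theta=1/(n\operatorname{gap}(\theta))$.

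**Lemma A.1 (Small gaps are rare).** *For every $y>0$, at most $2K^2y$ points of $\Lambda$ have gap at most $y/T^2$. Consequently, the $l$-th largest $x_\theta$ is at most $2K^2A/l$.*

*Proof.* Such a point is $a/q_j$, where $0<|a/q_j-c/q_i|\le y/T^2$ for some $i,j$ and some integer $c$. Then $r=aq_i-cq_j$ satisfies $0<|r|\le y$. Fix $i,j$ and let $g=\gcd(q_i,q_j)$. Since $g$ divides $r$, there are at most $2y/g$ choices of $r$. For each of them, $aq_i\equiv r\pmod{q_j}$ has $g$ solutions $a$ modulo $q_j$. Summing over $i,j$ proves the first claim. For the second, take $y/T^2$ to be the $l$-th smallest gap. ∎

Let $J(q)/T^2$ be the least length of an arc that contains $K$ *distinct* points $\theta_1,\dots,\theta_K$ with $\theta_i\in\Lambda_{q_i}$. Set $J(q)=\infty$ if there are no such points. Distinct fractions with denominators at most $T$ differ by at least $T^{-2}$, so $J(q)\ge1$. For $p,p'\in[T]^k$, we write $(p,p')$ for the concatenated tuple.

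**Lemma A.2 (Close rivals are rare).** *Let $k\ge2$, $p\in[T]^k$ and $y\ge1$. At most $2k^2y(4y)^k$ tuples $p'\in[T]^k$ satisfy $J(p,p')\le y$.*

*Proof.* Suppose that $J(p,p')\le y$. Then some $\theta\in\Lambda_{p_1}$ is within $y/T^2$ of a different point of $\Lambda_{p_2}$, and of a different point of each $\Lambda_{p_i'}$. Lemma A.1, applied to $p$, leaves at most $2k^2y$ choices of $\theta$.

Fix one and write $\theta=a/b$ in lowest terms, so that $b\le T$. For each $i$ there is an integer $c$ such that $r=ap_i'-bc$ satisfies $0<|r|\le yb/T$. There are at most $2yb/T$ such $r$. Each determines $p_i'$ modulo $b$, leaving at most $2T/b$ values in $[T]$. Hence each $p_i'$ has at most $4y$ possible values. ∎

### A.2 Isolating one frequency

Call $\theta'\in\Lambda$ a *neighbor* of $\theta\in\Lambda$ if $0<\|\theta-\theta'\|\le1/n$. Since $n>2T$, each $\Lambda_{q_i}$ has at most one point within $1/n$ of $\theta$. Thus $\theta$ has at most $K-1$ neighbors. Define
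$$U_\theta=\prod_{\theta'\text{ a neighbor of }\theta}\frac1{n\|\theta-\theta'\|}.$$
Each factor lies in $[1,x_\theta]$. If there are exactly $K-1$ neighbors, then they and $\theta$ supply one point from each $\Lambda_{q_i}$. In that case the farthest neighbor is at distance at least $J(q)/(2T^2)$. Therefore
$$U_\theta\le\max(1,x_\theta)^{K-1},\qquad U_\theta\le\Big(1+\frac{2A}{J(q)}\Big)\max(1,x_\theta)^{K-2}. \tag{3}$$

**Lemma A.3.** *For each $\theta\in\Lambda$ there is $w_\theta\in\mathbb C^n$ such that*
$$\sum_{s=1}^nw_\theta(s)e(\theta's)=\mathbf 1\{\theta'=\theta\}\quad(\theta'\in\Lambda),\qquad \|w_\theta\|_2\lesssim\frac{U_\theta}{\sqrt n}.$$

*Proof.* Let $M_i=\lfloor n/(2Kq_i)\rfloor$ and $N_i=M_iq_i$, so that $n/(4K)\le N_i\le n/(2K)$. We use the inequality $|e(x)-1|\ge4|x|$ for $|x|\le1/2$. Let $W(z)$ be the product of the following polynomials.

*Type 1.* For each $i$ such that some $\theta_i\in\Lambda_{q_i}$ lies within $1/n$ of $\theta$, take
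$$\frac1{N_i}\sum_{s=1}^{N_i}e(-\theta_is)z^s.$$
This vanishes at $e(\theta')$ for every $\theta'\in\Lambda_{q_i}\setminus\{\theta_i\}$. Its modulus at $e(\theta)$ is at least $2/\pi$, because $N_i\|\theta-\theta_i\|\le1/2$.

*Type 2.* For each remaining $i$, the number $\xi_i=\|q_i\theta\|$ lies in $(q_i/n,1/2]$. Put $m_i=\min(M_i,\lfloor1/(2\xi_i)\rfloor)$, so that $1/(4K)\le m_i\xi_i\le1/2$. Take $z^{m_iq_i}-1$. This vanishes at $e(\theta')$ for every $\theta'\in\Lambda_{q_i}$, and its modulus at $e(\theta)$ is at least $1/K$.

*Type 3.* For each neighbor $\theta'$, take $z^m-e(m\theta')$ with $m=\lfloor n/(2K)\rfloor$. This vanishes at $e(\theta')$, and its modulus at $e(\theta)$ is at least $n\|\theta-\theta'\|/K$.

There are fewer than $2K$ factors, each of degree at most $n/(2K)$. At least one is of type 1, since $\theta\in\Lambda$. Hence $W$ has degree at most $n$ and no constant term. It vanishes at $e(\theta')$ for all $\theta'\in\Lambda\setminus\{\theta\}$, and $|W(e(\theta))|\gtrsim1/U_\theta$.

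The coefficients of every factor have $\ell^1$ norm at most $2$. Those of a type 1 factor have $\ell^2$ norm $N_i^{-1/2}$. By Young's convolution inequality, the coefficients of $W$ have $\ell^2$ norm $\lesssim n^{-1/2}$. Let $w_\theta$ be the coefficient vector of $W/W(e(\theta))$. ∎

### A.3 Extrapolation weights

Real numbers $c_{u,s}$, indexed by $u\in\mathbb Z$ and $s\in[n]$ and periodic in $u$, are *extrapolation weights* for $q$ if
$$f(u)=\sum_{s=1}^nc_{u,s}f(s)\qquad\text{for all }f\in V(q)\text{ and }u\in\mathbb Z.$$

**Lemma A.4.**

*(a) There are extrapolation weights with*
$$\mathbf M_u\sum_sc_{u,s}^2\lesssim\frac{T+A^{2K-2}}n.$$

*(b) If $K\ge4$, there are extrapolation weights with*
$$\Big(\sum_s\big(\mathbf M_u|c_{u,s}|\big)^2\Big)^{1/2}\lesssim\frac{1+A^{K-2}+A^{K-1}/J(q)}{\sqrt n}.$$

*Proof.* It suffices to find complex weights that reproduce the characters in $\Lambda$, and then to take real parts.

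(a) Take $c_{u,s}=\sum_{\theta\in\Lambda}e(\theta u)w_\theta(s)$. Orthogonality of characters, Lemma A.3, (3) and Lemma A.1 give
$$\mathbf M_u\sum_s|c_{u,s}|^2=\sum_\theta\|w_\theta\|_2^2\lesssim\frac1n\Big(KT+\sum_{l\ge1}(2K^2A/l)^{2K-2}\Big).$$
The series converges because $K\ge2$.

(b) We start from approximate weights and use the vectors $w_\theta$ only to correct their error. Let $\beta$ be the law of the sum of two independent uniform variables on $\{1,\dots,\lfloor n/2\rfloor\}$. Put $\widehat\beta(\xi)=\sum_s\beta(s)e(\xi s)$. Then $\beta$ is supported on $[n]$, and summing a geometric series shows that
$$\|\beta\|_2^2\le\max_s\beta(s)\le\frac4n,\qquad|\widehat\beta(\xi)|\le\min\Big(1,\frac4{n^2\|\xi\|^2}\Big). \tag{4}$$

Define $b_{u,s}=\beta(s)\sum_{\theta\in\Lambda}e(\theta(u-s))$. Every intersection of the sets $\Lambda_{q_i}$ has the form $\Lambda_g$. Moreover, $\sum_{\theta\in\Lambda_g}e(\theta v)=g\mathbf 1\{g\mid v\}$ is nonnegative with mean $1$. Inclusion–exclusion therefore gives
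$$\mathbf M_u|b_{u,s}|\le2^K\beta(s). \tag{5}$$

For $\theta\in\Lambda$ we have
$$\sum_sb_{u,s}e(\theta s)=e(\theta u)+r_\theta(u),\qquad r_\theta(u)=\sum_{\theta'\in\Lambda\setminus\{\theta\}}e(\theta'u)\widehat\beta(\theta-\theta').$$
So the weights $c_{u,s}=b_{u,s}-\sum_\theta r_\theta(u)w_\theta(s)$ reproduce every character in $\Lambda$.

To bound $r_\theta$, consider a set $\Lambda_{q_i}$ that has a point other than $\theta$. Then $\operatorname{gap}(\theta)\le1/q_i$, so $q_i/n\le\min(1,x_\theta)$. On either side of $\theta$, the $l$-th point of $\Lambda_{q_i}\setminus\{\theta\}$ is at distance at least $\max(\operatorname{gap}(\theta),(l-1)/q_i)$. Summing (4) over $l$ and $i$ gives
$$|r_\theta(u)|\lesssim\min(1,x_\theta^2).$$

By (4), (5), Lemma A.3 and the triangle inequality in $\ell^2$, the left side of (b) is
$$\lesssim\frac1{\sqrt n}\Big(1+\sum_\theta\min(1,x_\theta^2)\,U_\theta\Big).$$
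If $x_\theta\le1$, then $U_\theta=1$. By Lemma A.1, these terms contribute at most
$$\sum_{l\ge1}\min\big(1,(2K^2A/l)^2\big)\lesssim A\le1+A^{K-2}.$$
By (3) and Lemma A.1, the terms with $x_\theta>1$ contribute at most
$$\Big(1+\frac{2A}{J(q)}\Big)\sum_{l\ge1}(2K^2A/l)^{K-2}\lesssim A^{K-2}+\frac{A^{K-1}}{J(q)}.$$
This series converges because $K\ge4$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1: lower bounds

We first put Assouad's argument in prospective form.

**Lemma B.1.** *Let each $X_s$ be uniform on a set $S$ shattered by $\mathcal G$. For $\sigma\in\{0,1\}^M$, consider independent samples with*
$$\mathbb P(Y_s=1\mid X_s=x)=\frac{1+F_\sigma(s,x)}2,$$
*where $F_\sigma$ is periodic in $s$ and $|F_\sigma|\le1/2$. Assume the following.*

1. *If $\sigma$ and $\sigma'$ differ in one coordinate, then $|S|^{-1}\sum_{x\in S}\sum_{s\le t}(F_\sigma(s,x)-F_{\sigma'}(s,x))^2\le1/4$.*
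2. *There is a set $I$ of times of density at least $\rho$ with this property. For each $s\in I$ and $x\in S$, some coordinate $j$ satisfies $(2\sigma_j-1)F_\sigma(s,x)\ge\gamma>0$ for all $\sigma$.*

*Then every learner has expected excess risk at least $\rho\gamma/4$ for some $\sigma$.*

*Proof.* For $|a|,|b|\le1/2$, the Kullback–Leibler divergence between Bernoulli laws with means $(1+a)/2$ and $(1+b)/2$ is at most $\frac43(a-b)^2$. By assumption 1 and Pinsker's inequality, the laws of $Z_{\le t}$ under such $\sigma,\sigma'$ are within total variation distance $1/2$.

Draw $\sigma$ uniformly. For $s,x,j$ as in assumption 2, it follows that $\mathbb P(h_s(x)\ne\sigma_j)\ge1/4$. Such a mistake costs at least $\gamma$, conditionally on the input $x$. So the summand in (2) has expectation at least $\gamma/4$ at each future time in $I$. All summands lie in $[0,1]$, and the reverse Fatou lemma completes the proof. ∎

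**A signal that is hidden at early times.** Let $K\in\{k,2k\}$. For $0\le j<K$, put
$$\omega_j=\frac1{T-j},\qquad b_j=\prod_{i\ne j}(\omega_j-\omega_i)^{-1},\qquad a_j=\frac{b_j}{\sum_i|b_i|},$$
and define
$$\Phi_K(s)=\sum_ja_j\cos(2\pi\omega_js).$$
The $b_j$ are the coefficients of a divided difference of order $K-1$. They alternate in sign and sum to zero.

Since $T\ge4k$, we have $|\omega_i-\omega_j|\le4K/T^2$, so $\sum_i|b_i|\ge(T^2/(4K))^{K-1}$. The $(K-1)$-th derivative of $\omega\mapsto\cos(2\pi\omega s)$ is bounded by $(2\pi s)^{K-1}$. The mean value theorem for divided differences gives $|\Phi_K(s)|\le(8\pi Ks/T^2)^{K-1}$. Hence
$$\sum_{s\le t}\Phi_K(s)^2\lesssim t\,(t/T^2)^{2K-2}. \tag{6}$$

On the other hand, the $\omega_j$ are distinct points of $(0,1/2)$. Thus $\mathbf M\Phi_K=0$ and $\mathbf M\Phi_K^2=\frac12\sum_j a_j^2\ge1/(2K)$. As $|\Phi_K|\le1$, the positive part of $\Phi_K$ has mean at least $1/(4K)$. With $\eta=1/(8K)$, it follows that
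$$\{s:\Phi_K(s)\ge\eta\}\text{ has density at least }\eta. \tag{7}$$

Below, $c\le1/2$ is a sufficiently small positive constant depending only on $k$. For the first two terms, the periods are $p=(T,T-1,\dots,T-k+1)$ and are known to the learner.

**The first term.** Take $|S|=d$. Use one coordinate of $\sigma$ for each pair of a residue modulo $T$ and an input, and set
$$F_\sigma(s,x)=\alpha(2\sigma_{s\bmod T,\,x}-1),\qquad\alpha=c\min\big(1,\sqrt{dT/t}\big).$$
These processes belong to $\mathcal Z(p)$, with $\pi_1=1$. The sum in assumption 1 is at most $4\alpha^2\lceil t/T\rceil/d\le1/4$. Assumption 2 holds with $\rho=1$ and $\gamma=\alpha$.

**The second term.** Take $|S|=d$ and $K=k$, and set
$$F_\sigma(s,x)=\alpha(2\sigma_x-1)\Phi_k(s),\qquad\alpha=c\min\big(1,(T^2/t)^{k-1}\sqrt{d/t}\big).$$
This is a mixture with weights $|a_j|$. Source $j$ has signal $\alpha(2\sigma_x-1)\operatorname{sign}(a_j)\cos(2\pi\omega_js)$, which has period $T-j$. Assumption 1 follows from (6). By (7), assumption 2 holds with $\rho=\eta$ and $\gamma=\alpha\eta$.

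**The third term.** Take $|S|=1$ and $K=2k$. Write $\Phi_{2k}=\Psi_1-\Psi_0$, where
$$\Psi_1(s)=\sum_{a_j>0}|a_j|\cos(2\pi\omega_js),\qquad\Psi_0(s)=\sum_{a_j<0}|a_j|\cos(2\pi\omega_js).$$
Each sum has $k$ terms, with total weight $1/2$.

At each time in the set (7), the interval $[\Psi_0(s)+\eta/3,\ \Psi_1(s)-\eta/3]$ contains a multiple of $\eta/3$ that lies in $[-1/2,1/2]$. There are at most $4/\eta$ such multiples. So one of them, say $v$, works on a set of times of density at least $\eta^2/4$. For $\sigma\in\{0,1\}$, set
$$F_\sigma(s)=\alpha(\Psi_\sigma(s)-v),\qquad\alpha=c\min\big(1,(T^2/t)^{2k-1}/\sqrt t\big).$$
Each process is a mixture of $k$ sources, with weights $2|a_j|$ and signals $\alpha(\frac12\cos(2\pi\omega_js)-v)$. Since $F_1-F_0=\alpha\Phi_{2k}$, assumption 1 follows from (6). Assumption 2 holds with $\rho=\eta^2/4$ and $\gamma=\alpha\eta/3$.

In each case Lemma B.1 gives a lower bound $\gtrsim\alpha$. The first two bounds apply to $\mathcal E_{\rm known}$, and all three apply to $\mathcal E_{\rm unknown}$. Taking the largest proves both lower bounds. ∎

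### B.2 Proof of Theorem 1: upper bound for known periods

If $t<8kT$, both claimed rates are $\gtrsim1$ and there is nothing to prove. Otherwise let $n=\lfloor t/2\rfloor\ge4kT$ and $A=T^2/n$.

For periodic sequences $\mu,\nu$ of finite signed measures, define the pseudometric
$$D(\mu,\nu)=\mathbf M_u\sup_{g\in\mathcal G}|\mu_u\ell_g-\nu_u\ell_g|.$$
Suppose that each $\mu_u$ is finitely supported. Let $h_u$ be the first minimizer of $\mu_u\ell_g$ in a fixed enumeration of $\mathcal G$. By (2),
$$R_t(h)-R_t^*\le2D(\mu,P). \tag{8}$$

We use the following standard inequality. For independent $Z_s$ and fixed real numbers $c_s$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_sc_s\big(\ell_g(Z_s)-P_s\ell_g\big)\Big|\le C\sqrt{d\sum_sc_s^2}, \tag{9}$$
where $C$ is absolute. It follows from symmetrization, Dudley's entropy integral and the bound $(C/\varepsilon)^{Cd}$ on the $L^2(Q)$ covering numbers of a VC class [17, Sections 2.2, 2.3 and 2.6]. The covering bound holds for every probability measure $Q$. Here it is applied with $Q$ proportional to $\sum_sc_s^2\delta_{Z_s}$.

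For each $q\in[T]^k$, take the weights of Lemma A.4(a) and define
$$\mu^q_u=\sum_{s=1}^nc_{u,s}\delta_{Z_s}.$$
Let $Z\in\mathcal Z(p)$. For every $g$, the sequence $s\mapsto P_s\ell_g$ lies in $V(p)$, so $\mathbb E\mu_u^p\ell_g=P_u\ell_g$. Now (9) and Jensen's inequality give
$$\mathbb ED(\mu^p,P)\lesssim\sqrt{\frac{d\,(T+A^{2k-2})}n}. \tag{10}$$
Together with (8), this proves the upper bound for known periods. ∎

### B.3 Proof of Theorem 1: upper bound for unknown periods

**The learner.** Compute all the estimates $\mu^q$ of Appendix B.2. For a periodic sequence $\varphi$ of bounded functions, write $\langle\mu,\varphi\rangle=\mathbf M_u\,\mu_u\varphi_u$.

For each unordered pair of distinct tuples $q,q'\in[T]^k$, choose a periodic sequence $\varphi^{qq'}$ with entries in $\{\pm\ell_g:g\in\mathcal G\}$ such that
$$|\langle\mu^q-\mu^{q'},\varphi^{qq'}\rangle|=D(\mu^q,\mu^{q'}).$$
This is possible because the measures are finitely supported. We take the first maximizer at each time, so the choice depends only on $Z_{\le n}$.

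Let $c^{qq'}$ be the weights of Lemma A.4(b) for the tuple $(q,q')$, which has length $2k\ge4$. Put
$$S_{qq'}=\sum_{s=1}^n\mathbf M_u\Big[c^{qq'}_{u,s}\,\varphi^{qq'}_{n+u}(Z_{n+s})\Big],$$
$$\operatorname{score}(q)=\max_{q'\ne q}\big|\langle\mu^q,\varphi^{qq'}\rangle-S_{qq'}\big|.$$
Choose $\hat q$ with the smallest score, and output the hypothesis in (8) with $\mu=\mu^{\hat q}$.

**Only comparisons with the true tuple matter.** Let $Z\in\mathcal Z(p)$, and define
$$\xi_q=S_{pq}-\langle P,\varphi^{pq}\rangle,\qquad\Xi=\max_{q\ne p}|\xi_q|.$$
Then $\operatorname{score}(p)\le D(\mu^p,P)+\Xi$. If $\hat q\ne p$, comparing both estimates with $S_{p\hat q}$ gives
$$D(\mu^{\hat q},\mu^p)\le\operatorname{score}(\hat q)+\operatorname{score}(p)\le2\operatorname{score}(p).$$
In every case, therefore,
$$D(\mu^{\hat q},P)\le3D(\mu^p,P)+2\Xi. \tag{11}$$

**Each such comparison is unbiased.** Condition on $Z_{\le n}$. For fixed $u$, the sequence $s\mapsto P_{n+s}\varphi^{pq}_{n+u}$ lies in $V(p)\subseteq V(p,q)$. Hence
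$$\sum_sc^{pq}_{u,s}\,P_{n+s}\varphi^{pq}_{n+u}=P_{n+u}\varphi^{pq}_{n+u}.$$
Averaging over $u$ shows that $\xi_q$ has conditional mean zero.

The summands of $S_{pq}$ are conditionally independent, and the $s$-th has absolute value at most $\mathbf M_u|c^{pq}_{u,s}|$. Put
$$v_0=\frac{1+A^{2k-2}}{\sqrt n},\qquad v_1=\frac{A^{2k-1}}{\sqrt n},\qquad J_q=J(p,q).$$
By Hoeffding's inequality and Lemma A.4(b), we can write $\xi_q=(v_0+v_1/J_q)\zeta_q$, where
$$\mathbb P(|\zeta_q|>y)\le2e^{-cy^2}$$
and $c>0$ depends only on $k$.

**The largest error.** There are at most $T^k$ tuples, so $\mathbb E\max_q|\zeta_q|\lesssim\sqrt{\log T}$. Next, group the tuples according to $2^i\le J_q<2^{i+1}$. Lemma A.2 gives
$$\sum_{q\ne p}J_q^{-(k+2)}\lesssim\sum_{i\ge0}2^{(i+1)(k+1)}2^{-i(k+2)}\lesssim1.$$
By Jensen's inequality,
$$\mathbb E\max_{q\ne p}\frac{|\zeta_q|}{J_q}\le\Big(\sum_{q\ne p}\frac{\mathbb E|\zeta_q|^{k+2}}{J_q^{k+2}}\Big)^{1/(k+2)}\lesssim1.$$
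Thus $\mathbb E\Xi\lesssim v_0\sqrt{\log T}+v_1$. Finally,
$$A^{2k-2}\sqrt{\log T}\le A^{2k-1}+(\log T)^{(2k-1)/2}\lesssim A^{2k-1}+\sqrt T.$$
It follows that
$$\mathbb E\Xi\lesssim\frac{\sqrt T+A^{2k-1}}{\sqrt n}.$$
Combining this with (8), (10) and (11) completes the proof of Theorem 1. ∎

### B.4 Proof of Proposition 3

We may assume $t\ge6T^2$. Let $\Lambda=\bigcup_{r\le T}\Lambda_r$. It has at most $T^2$ points, separated by at least $T^{-2}$.

Take $\beta$ as in (4) with $n=t$. The Hermitian matrix $\Gamma_{\theta\theta'}=\widehat\beta(\theta'-\theta)$ has unit diagonal. Its off-diagonal absolute row sums are at most $8(T^2/t)^2\sum_{l\ge1}l^{-2}<1/2$, so its eigenvalues are at least $1/2$. Set
$$w_\theta(s)=\beta(s)\sum_{\theta'}(\Gamma^{-1})_{\theta\theta'}\,e(-\theta's).$$
Then $\sum_sw_\theta(s)e(\theta's)=\mathbf 1\{\theta'=\theta\}$ for $\theta'\in\Lambda$, and
$$\|w_\theta\|_2^2\le(\Gamma^{-1})_{\theta\theta}\max_s\beta(s)\le8/t.$$
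The weights $c_{u,s}=\operatorname{Re}\sum_\theta e(\theta u)w_\theta(s)$ therefore extrapolate every sum of real sequences with periods at most $T$. They satisfy $\mathbf M_u\sum_sc_{u,s}^2\le8T^2/t$. Now apply (9) and (8) as in Appendix B.2. ∎

### B.5 Proof of Proposition 4

Throughout, $X_s=x_0$ for a point $x_0$ shattered by $\mathcal G$.

**Part 1.** By the Chinese remainder theorem, there are integers $a_i$, with $a_i$ coprime to $p_i$, such that $\sum_ia_i/p_i\equiv1/N\pmod1$. Let $\phi_i(s)\in[0,1)$ be the fractional part of $-a_is/p_i$. Choose an irrational $b\in(\frac1{4k},\frac1{2k})$ and set
$$F(s)=\frac1k\sum_{i=1}^k(\phi_i(s)-b).$$
The process with $\mathbb P(Y_s=1)=(1+F(s))/2$ lies in $\mathcal Z(p)$, and $F$ never vanishes. So $\mathcal H$ contains a sequence $h^\dagger$ with $h_s^\dagger(x_0)=\mathbf 1\{F(s)>0\}$.

For $1\le s\le N/2$, the sum $\sum_i\phi_i(s)$ is nonnegative and congruent to $1-s/N$ modulo $1$. It is therefore at least $1/2$, and $h_s^\dagger(x_0)=1$.

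On the other hand, $h_s^\dagger(x_0)=0$ whenever every $\phi_i(s)$ is at most $1/(4k)$. For $s$ uniform modulo $N$, the $\phi_i(s)$ are independent and uniform on $\{0,1/p_i,\dots,1-1/p_i\}$. These times thus have density at least $(4k)^{-k}$.

Now consider the process with $Y_s=1$ for all $s$. It lies in $\mathcal Z(p)$ and has Bayes risk zero. For $t\le N/2$ we have $\widehat R_t(h^\dagger)=0$, while the future loss of $h^\dagger$ is at least $(4k)^{-k}$. Both claims follow.

**Part 2.** Let the $Y_s$ be independent Bernoulli variables with mean $3/4$. For $t\le N$, the minimum of $\widehat R_t$ is zero, so every minimizer has $h_s(x_0)=Y_s$ for all $s\le t$. Each observed zero is then repeated once per period and adds $1/(2N)$ to the excess risk. The expected number of observed zeros is $t/4$. ∎
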